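# TWO SAMPLE EIGENVALUE ESTIMATION IN HIGH DIMENSION: MINIMAX RATES AND THE COST OF INVARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent, possibly singular, Wishart matrices $S_a\sim W_p(k_a,\Sigma_a)$ are observed, and the eigenvalues of $\Sigma_1\Sigma_2^{-1}$ are estimated under average squared error loss. The eigenvalues are assumed to lie in a fixed interval $[1/b,b]$, and $\min(k_1,k_2)$ is at most a constant multiple of $p$. For large $p$ the minimax risk is determined up to constant factors, both over all estimators and over functions of the sample roots. The two answers differ. Suppose that $k_1$ and $k_2$ are of order $p$, and let $N=k_1+k_2$. The unrestricted minimax risk is then of order $(\log p)^{-2}$ whenever $N\ge p$. For functions of the sample roots it is larger by a factor of order $\log^2\{e+p/(N-p)\}$ when $N>p$, and it equals the risk of ignoring the data when $N\le p$. The exact limit of the unrestricted risk is obtained when $N/p$ tends to a number less than one.

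*Key words and phrases:* Wishart distribution, eigenvalues, squared error loss, minimax rate, invariance, Hunt–Stein theorem.

## 1. Introduction and summary

In this paper we ask how accurately the eigenvalues in the two sample covariance problem can be estimated, and whether the sample roots suffice for the purpose. Let

$$S_a=X_aX_a'\sim W_p(k_a,\Sigma_a),\qquad a=1,2,$$

be independent, where the $k_a\ge1$ columns of $X_a$ are independent $N_p(0,\Sigma_a)$ vectors and $\Sigma_a$ is positive definite. We allow $k_a<p$. The eigenvalues $\eta_1\ge\cdots\ge\eta_p$ of $\Sigma_1\Sigma_2^{-1}$ are to be estimated under the loss

$$L(\delta,\eta)=p^{-1}\sum_{i=1}^p(\delta_i-\eta_i)^2. \tag{1.1}$$

Call an estimator *invariant* if it is unchanged by $S_a\to gS_ag'$ for every nonsingular $g$. When $k_1+k_2\ge p$, this means that it depends only on the sample roots, the solutions $u$ of $|S_1-u(S_1+S_2)|=0$.

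Muirhead and Verathaworn (1985), Konno (1991) and Bilodeau and Srivastava (1992) obtained estimates of $\eta$ through losses for a scale matrix. Dey (1988) worked with squared error in the eigenvalues themselves, and improved on multiples of the roots of $S_1S_2^{-1}$ by means of a power of its determinant. All these estimates are invariant. The reduction by invariance is not justified by the Hunt–Stein theorem, which fails for the full linear group. Indeed, Stein's counterexample concerns a test about two covariance matrices (see Lehmann (1959)), and James and Stein (1961) turned to the triangular group to find a minimax covariance estimator.

We determine the cost of this reduction. Fix $b>1$ and $\Lambda\ge1$. The parameter space consists of all pairs $(\Sigma_1,\Sigma_2)$ with $1/b\le\eta_p\le\eta_1\le b$, and is itself invariant. Let $R$ be the minimax risk over all estimators, and $R_I$ the minimax risk over invariant estimators. Put

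$$N=k_1+k_2,\qquad k=\min(k_1,k_2),\qquad m=\min(k,N-p),$$

$$\gamma=(1-N/p)_+,\qquad \omega=\frac{b-1/b}{2},\qquad \rho(x)=\min\left\{1,\frac{\log^2(e+p/x)}{\log^2p}\right\},$$

with $\rho(x)=1$ for $x\le0$. For $k\le\Lambda p$ and large $p$ we prove that

$$R\asymp\gamma+\rho(k),\qquad R_I\asymp\rho(m), \tag{1.2}$$

with constants depending only on $b$ and $\Lambda$.

For example, take samples of comparable size with $N=p+\lfloor p^{0.99}\rfloor$. There are about $p^{0.99}$ nontrivial sample roots, but no function of them is uniformly consistent. Yet $R$ is of order $(\log p)^{-2}$, and this order could not be improved even if one of the two covariance matrices were known.

In high dimension the one sample problem has received more attention. Consistent estimators of the spectrum were given by El Karoui (2008) and Ledoit and Wolf (2015). Kong and Valiant (2017) obtained finite sample bounds, which give mean absolute error $O(\log\log p/\log p)$ for bounded spectra and samples of size proportional to $p$. Sharp rates are known for a quantum analogue; see Bakshi *et al.* (2026). For two samples, Couillet *et al.* (2019) estimated analytic linear statistics of $\eta$ from the sample roots. They required at least one sample size to exceed $p$, and left the remaining case open. A loss of rate due to affine equivariance was found in robust mean estimation by Chen and Cherapanamjeri (2023). We know of no earlier determination of either rate in (1.2).

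In Section 2 we estimate a family of block determinants that transform simply under the triangular group. Section 3 turns these into estimators of $\eta$. Its main step is to give small weight to the poorly determined coordinates, and then to remove the weights by Sylvester's law of inertia. Section 4 contains the lower bounds, and Section 5 compares the two risks.

Throughout, $c$ and $C$ are positive constants depending only on $b$ and $\Lambda$, and $p\ge p_0(b,\Lambda)$. For matrices, $|A|$ is the determinant, $\|A\|$ is the operator norm, and inequalities refer to the positive semidefinite order. An estimator based on $X_1,X_2$ can be averaged over $X_a\to X_aO_a$, with $O_a$ orthogonal, to give a function of $S_1,S_2$. This preserves invariance and does not increase the risk. Hence observations may be discarded, and $R$ and $R_I$ are nonincreasing in $k_1$ and $k_2$.

## 2. Estimation of block determinants

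In this section $\tau=p^{-1/100}$, $\tau p\le k_a\le5p$ and $N\ge p$. Fix integers $1\le j_1\le\cdots\le j_d=p$ with $d\le\log p$. For a $d\times d$ matrix $B$ and a $p\times p$ matrix $A$, let $B\circ A$ be the block matrix whose $(l,l')$ block is $B_{ll'}$ times the leading $j_l\times j_{l'}$ corner of $A$. It is a principal submatrix of $B\otimes A$, of order $J=\sum j_l\le dp$.

For pairs $B=(B_1,B_2)$ and $G=(G_1,G_2)$ of positive definite $d\times d$ matrices define

$$\Phi(B)=\log|B_1\circ\Sigma_1+B_2\circ\Sigma_2|,\qquad \Psi(G)=\log|G_1\circ S_1/k_1+G_2\circ S_2/k_2|,$$

$$D(B,G)=k_1\ell_1+k_2\ell_2,\qquad \ell_a=\operatorname{tr}G_a^{-1}B_a-\log|G_a^{-1}B_a|-d.$$

Thus $\ell_a$ is Stein's loss. A lower triangular change of coordinates in $\mathbb R^p$ adds the same constant to $\Phi$ and $\Psi$.

Let $\mathcal B$ and $\mathcal G$ be the sets of pairs with all eigenvalues in $[\tau,\tau^{-1}]$ and $[\tau,\tau^{-2}]$, respectively. Let $Q_a\ge0$ be the gradient of $\Phi$ with respect to $B_a$. Call $B\in\mathcal B$ *regular* if

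$$Q_a\le(1-\tau)k_aB_a^{-1},\qquad a=1,2.$$

For regular $B$ put $B_a^*=(B_a^{-1}-Q_a/k_a)^{-1}$. Then $B_a\le B_a^*\le B_a/\tau$, so $B^*\in\mathcal G$. We estimate $\Phi(B)$ by

$$\hat\Phi(B)=\max_{G\in\mathcal G}\{\Psi(G)-D(B,G)\}. \tag{2.1}$$

The approximation behind (2.1) is a deterministic equivalent in the sense of Hachem *et al.* (2007). We prove the version needed here by two moment bounds. The first uses Lindeberg's replacement method. The second uses a duality of a kind familiar for characteristic polynomials (Desrosiers (2009)), together with geodesic convexity (Wiesel (2012)).

LEMMA 2.1. *For $B\in\mathcal B$ and $G\in\mathcal G$,*

$$E\exp\{\Psi(G)/d\}\le\exp[\{\Phi(B)+D(B,G)+p^{3/4}\}/d].$$

PROOF. We may take $\Sigma_1+\Sigma_2=I$. The matrix in $\Psi(G)$ is a sum of $N$ independent terms $G_a\circ xx'/k_a$, one for each observation $x$. Add $\lambda I$, where $\lambda=p^{-1/3}$; this increases the determinant. Then replace the terms one at a time by $B_a\circ\Sigma_a/k_a$.

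At a given step, condition on the sum $H\ge\lambda I$ of everything except the current term. Write $G_a\circ xx'=VG_aV'$, where $V$ is the $J\times d$ block diagonal matrix whose $l$-th block consists of the first $j_l$ entries of $x$. Put $Q=E(V'H^{-1}V)/k_a$. Since $|\cdot|^{1/d}$ is concave on positive definite $d\times d$ matrices,

$$E|H+VG_aV'/k_a|^{1/d}\le|H|^{1/d}|I+G_aQ|^{1/d}.$$

The inequality $\log|A|\le\operatorname{tr}A-d$, applied to $A=B_a(G_a^{-1}+Q)$, gives

$$\log|I+G_aQ|\le\ell_a+\operatorname{tr}B_aQ.$$

Moreover $\operatorname{tr}B_aQ=\operatorname{tr}Z$, where $Z=H^{-1/2}(B_a\circ\Sigma_a)H^{-1/2}/k_a$ satisfies $0\le Z\le(\tau k_a\lambda)^{-1}I$. Hence

$$\log|H|+\log|I+G_aQ|\le\log|H+B_a\circ\Sigma_a/k_a|+\ell_a+\frac{dp}{2\tau^2k_a^2\lambda^2}.$$

Over the $N$ steps the last two terms add up to at most $D(B,G)+d\tau^{-3}\lambda^{-2}$. Finally $\sum B_a\circ\Sigma_a\ge\tau I$, so removing $\lambda I$ changes the final log determinant by at most $dp\lambda/\tau$. The two errors together are less than $p^{3/4}$. ∎

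LEMMA 2.2. *For regular $B$,*

$$E\exp\{-\Psi(B^*)/2\}\le\exp[-\{\Phi(B)+D(B,B^*)\}/2+Cd^2\log p].$$

PROOF. Split $u\in\mathbb R^J$ into its $d$ blocks, and pad them with zeros to form the columns of a $p\times d$ matrix $U$. Then $u'(G_a\circ A)u=\operatorname{tr}G_aU'AU$ for symmetric $A$. Let $\tilde B_a\sim W_d(k_a,B_a^*/k_a)$ be independent. Both $\exp\{-u'(B_a^*\circ S_a)u/(2k_a)\}$ and $\exp\{-u'(\tilde B_a\circ\Sigma_a)u/2\}$ have expectation $|I+B_a^*U'\Sigma_aU/k_a|^{-k_a/2}$. Multiplying over $a$ and integrating over $u$ gives

$$Ee^{-\Psi(B^*)/2}=Ee^{-\Phi(\tilde B)/2}. \tag{2.2}$$

Write $\tilde B_a=B_a^{1/2}Z_aB_a^{1/2}$ and $M_a=B_a^{1/2}Q_aB_a^{1/2}$. Along the curve $t\mapsto(B_a^{1/2}Z_a^tB_a^{1/2})_{a=1,2}$, the matrix in $\Phi$ has the form $\sum_i e^{t\beta_i}v_iv_i'$. By the Cauchy–Binet formula its determinant is a nonnegative combination of exponentials, so $\Phi$ is convex in $t$. The tangent at $t=0$ gives

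$$\Phi(\tilde B)\ge\Phi(B)+\sum_a\operatorname{tr}M_a\log Z_a. \tag{2.3}$$

Now $Z_a\sim W_d(k_a,\Omega^{-1})$, where $\Omega=k_aI-M_a\ge\tau k_aI$. With $c_{d,x}=2^{dx/2}\Gamma_d(x/2)$,

$$Ee^{-\operatorname{tr}(M_a\log Z_a)/2}=\frac{|\Omega|^{k_a/2}e^{-\operatorname{tr}\Omega/2}}{c_{d,k_a}}\int_{Z>0}e^{\operatorname{tr}\{\Omega(\log Z-Z+I)\}/2}|Z|^{-(d+1)/2}dZ.$$

Since $\log Z-Z+I\le0$, the integral can only increase when $\Omega$ is replaced by $\tau k_aI$. It then equals $\sigma(\tau k_a)$, where $\sigma(x)=c_{d,x}(e/x)^{dx/2}$. As $\Omega/k_a$ is similar to $(B_a^*)^{-1}B_a$, the expectation is at most

$$e^{-k_a\ell_a/2}\,\sigma(\tau k_a)/\sigma(k_a),$$

with $\ell_a$ evaluated at $G=B^*$. Stirling's formula gives $|\log\sigma(x)|\le Cd^2\log x$ for $x\ge2d$. The lemma now follows from (2.2) and (2.3). ∎

THEOREM 2.1. *Under the conditions of this section, with probability at least $1-e^{-\sqrt p}$,*

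$$\Psi(G)\le\Phi(B)+D(B,G)+p^{4/5}\quad\text{for all }B\in\mathcal B,\ G\in\mathcal G, \tag{2.4}$$

$$\Psi(B^*)\ge\Phi(B)+D(B,B^*)-p^{4/5}\quad\text{for all regular }B. \tag{2.5}$$

*On this event $|\hat\Phi(B)-\Phi(B)|\le p^{4/5}$ for all regular $B$.*

PROOF. The functions $\Phi$ and $\Psi$ are monotone, and increase by $J\log t$ when the argument is multiplied by $t$. So they are $p^2$-Lipschitz on $\mathcal G$ in operator norm. The same holds for $D$ on $\mathcal B\times\mathcal G$.

Choose a $p^{-2}$-net of $\mathcal B\times\mathcal G$, and another of its subset $\{(B,B^*):B\text{ regular}\}$, each with at most $\exp(Cd^2\log p)$ points. By Markov's inequality and the two lemmas, the relevant inequality, with $2p^{3/4}$ in place of $p^{4/5}$, fails at a net point with probability at most $\exp\{-p^{3/4}/(2d)\}$. A union bound proves (2.4) and (2.5). The last assertion follows from (2.1). ∎

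## 3. Improved estimators of the eigenvalues

Until Theorem 3.1 we assume

$$k_1,k_2\le5p,\qquad m\ge p^{0.999}. \tag{3.1}$$

The set of regular pairs depends on the unknown parameter, so we must first locate it. Put

$$T(s)=\sum_{i=1}^p\frac{sk_1\eta_i}{sk_1\eta_i+k_2},\qquad \hat T(s)=\operatorname{tr}\,sS_1(sS_1+S_2)^{-1}.$$

Both functions are strictly increasing, and $\hat T$ runs from $(p-k_2)_+$ to $\min(p,k_1)$. Hence there are unique $s_0\in[1/b,b]$ and $\hat s>0$ with $T(s_0)=\hat T(\hat s)=pk_1/N$. Differentiation gives

$$ck\le\frac{dT}{d\log s}\le p\quad\left(\frac1{2b}\le s\le2b\right),\qquad 0<\frac{d\hat T}{d\log s}\le p. \tag{3.2}$$

LEMMA 3.1. *Under (3.1), $|\log(\hat s/s_0)|\le p^{-1/25}$ with probability at least $1-e^{-\sqrt p}$.*

PROOF. Use Theorem 2.1 with $d=1$. Let $s$ be one of $s_\pm=s_0\exp(\pm p^{-0.05})$, and let $B=(sk_1/N,k_2/N)$. By (3.2),

$$cp^{0.949}\le\pm\{T(s_\pm)-pk_1/N\}\le p^{0.95}. \tag{3.3}$$

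Here $B_1Q_1=T(s)$ and $B_2Q_2=p-T(s)$. Therefore

$$1-B_aQ_a/k_a=(1-p/N)\{1+O(p^{-0.048})\}.$$

So $B$ is regular, and $s^*=B_1^*k_2/(B_2^*k_1)$ satisfies $|\log(s^*/s_0)|\le Cp^{-0.048}$.

For $|u|\le1$ the pair $G=(e^uB_1^*,B_2^*)$ belongs to $\mathcal G$. As a function of $u$, $\Psi(G)$ is convex with derivative $\hat T(s^*)$ at zero. By (2.4) and (2.5),

$$u\hat T(s^*)\le D(B,G)-D(B,B^*)+2p^{4/5}\le uT(s)+k_1u^2+2p^{4/5}.$$

Taking $u=\pm p^{-0.1}$ gives $|\hat T(s^*)-T(s)|\le7p^{0.9}$. By (3.3), $\hat s$ lies between the two values of $s^*$. ∎

From now on let $s$ be the point of $[1/b,b]$ nearest to $\hat s$, and put $\alpha_1=sk_1/N$, $\alpha_2=k_2/N$. Choose a lower triangular $g$ with $g(\alpha_1\Sigma_1+\alpha_2\Sigma_2)g'=I$. The unknown matrix

$$Y=g(\Sigma_1-\Sigma_2)g'/(2b^3)$$

has eigenvalues $\phi(\eta_i)$, where $\phi(t)=(t-1)/\{2b^3(\alpha_1t+\alpha_2)\}$. The function $\phi$ is known, and on $[1/b,b]$ it satisfies $|\phi|\le1/2$ and $c\le\phi'\le C$.

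We use two designs, in which $c_0\le1/4$ is a small constant:

(I) $d=1$ and $r=c_0(k/N)(1-p/N)$;

(II) $d=\lceil\log_2\{N/(N-p)\}\rceil$ and $r=c_0k/N$.

In both, $j_l=\lfloor p(1-2^{-l})\rfloor$ for $0\le l<d$, and $j_d=p$. Let $P_l$ be the projection on the first $j_l$ coordinates. Let $W$ be diagonal, with $W_{ii}=2^{1-l}$ for $j_{l-1}<i\le j_l$. Then

$$0<W\le I,\qquad \operatorname{tr}W^{-1/2}\le\sum_{l=1}^d(p2^{1-l}+1)2^{(l-1)/2}\le Cp. \tag{3.4}$$

For $w\ge2$ we have $W^w=\sum v_l^2P_l$, where $v$ is the nonnegative unit vector with $v_l^2=2^{(1-l)w}-2^{-lw}$ for $l<d$ and $v_d^2=2^{(1-d)w}$. Put $\varepsilon_l=1-j_l/N$. In design II, $\varepsilon_l\ge2^{-l}$. Thus in both designs

$$r\sum_{l=1}^d v_l^2/\varepsilon_l\le4c_0k/N. \tag{3.5}$$

On the region $\mathcal R=\{|x|\le1/2,\ |z|\le r,\ 2\le w\le3\}$ define

$$B_1=\alpha_1I+z\left(\frac1{2b^3}-x\alpha_1\right)vv',\qquad B_2=\alpha_2I-z\left(\frac1{2b^3}+x\alpha_2\right)vv',$$

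$$\hat F(x,z,w)=p^{-1}\{\hat\Phi(B)-\hat\Phi(\alpha_1I,\alpha_2I)\},$$

$$F_Y(x,z,w)=p^{-1}\log|I+zW^w(Y-xI)|.$$

For small $c_0$ we have $\alpha_aI/2\le B_a\le2\alpha_aI$, so $B\in\mathcal B$.

Among symmetric matrices with eigenvalues in $\phi([1/b,b])$, let $\hat Y$ minimize $\sup_{\mathcal R}|F_{\hat Y}-\hat F|$. We choose it as a measurable function of $(s,\hat F)$. Our estimator is

$$\delta_i=\phi^{-1}\{\lambda_i(\hat Y)\}, \tag{3.6}$$

where $\lambda_i$ denotes the $i$-th largest eigenvalue. In design I both $s$ and $\hat F$ are invariant, and hence so is $\delta$.

LEMMA 3.2. *Under (3.1), if $c_0$ is small enough, then $\sup_{\mathcal R}|\hat F-F_Y|\le2p^{-1/5}$ with probability at least $1-2e^{-\sqrt p}$.*

PROOF. Work on the events of Theorem 2.1 and Lemma 3.1. Replacing $\Sigma_a$ by $g\Sigma_ag'$ changes neither the $Q_a$ nor differences of $\Phi$. After this replacement $cI\le\Sigma_a\le CI$.

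Let $A=z(Y-xI)$, and let $V$ be the $J\times p$ matrix with row blocks $v_l(I_{j_l},0)$. Then $V'V=W^w$ and

$$\sum_aB_a\circ\Sigma_a=I+VAV'.$$

Hence $\Phi(B)-\Phi(\alpha_1I,\alpha_2I)=pF_Y$. It remains to show that $B$ is regular throughout $\mathcal R$.

The inverse of $I+VAV'$ is $I-V\tilde AV'$, where $\tilde A=(I+AW^w)^{-1}A$ has norm at most $2|z|$. Therefore

$$(Q_a)_{ll'}=1_{\{l=l'\}}\operatorname{tr}P_l\Sigma_a-v_lv_{l'}\operatorname{tr}(P_l\Sigma_aP_{l'}\tilde A).$$

Also $\alpha_aB_a^{-1}=I+\beta vv'$ with $|\beta|\le C|z|N/k$. It follows that

$$\alpha_a(B_a^{-1}-Q_a/k_a)=\operatorname{diag}\{1-\alpha_a\operatorname{tr}(P_l\Sigma_a)/k_a\}+Z,$$

where $|Z_{ll'}|\le Cr(N/k)v_lv_{l'}$.

By Lemma 3.1 and (3.2), $\alpha_a\operatorname{tr}\Sigma_a/k_a=p/N+O(p^{-0.039})\le1-\varepsilon_d/2$. Each diagonal entry of $\alpha_a\Sigma_a/k_a$ is at least $c/N$. Hence

$$1-\alpha_a\operatorname{tr}(P_l\Sigma_a)/k_a\ge\varepsilon_d/2+c(p-j_l)/N\ge c\varepsilon_l.$$

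On the other hand, the Cauchy–Schwarz inequality and (3.5) give

$$|y'Zy|\le Cr(N/k)\Big(\sum_l v_l|y_l|\Big)^2\le Cc_0\sum_l\varepsilon_ly_l^2.$$

For small $c_0$, therefore, $\alpha_a(B_a^{-1}-Q_a/k_a)\ge c\varepsilon_dI$. This is at least $\tau\alpha_aB_a^{-1}$, because $\varepsilon_d\ge p^{-0.001}/10$. So $B$ is regular. ∎

LEMMA 3.3. *Let $Y$ and $\tilde Y$ be any symmetric matrices of norm at most $1/2$ such that $\sup_{\mathcal R}|F_Y-F_{\tilde Y}|\le4p^{-1/5}$. Then*

$$p^{-1}\sum_i\{\lambda_i(Y)-\lambda_i(\tilde Y)\}^2\le C\,\frac{\log^2(1/r)}{\log^2p}.$$

PROOF. We use the following consequence of the two-constants theorem (Ransford (1995)). Let $f$ be analytic with $|f|\le2$ on a disc or half-plane, and let $|f|\le\epsilon$ on a segment inside it. Then $|f|\le2\epsilon^{c}$ on any given compact subset, where $c\in(0,1]$ depends only on the three sets.

Fix $|x|\le1/2$. We have $F_Y-F_{\tilde Y}=-\sum_{j\ge1}(-z)^j\mu_j(w)/j$, where

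$$\mu_j(w)=p^{-1}\operatorname{tr}\{W^w(Y-xI)\}^j-p^{-1}\operatorname{tr}\{W^w(\tilde Y-xI)\}^j.$$

Each $\mu_j$ is analytic and bounded by $2$ on $\operatorname{Re}w>0$. For $w\in[2,3]$, apply the quoted fact in the variable $z/r$, on the disc of radius $2$ with the segment $[-1,1]$. Cauchy's estimate on the unit circle then gives $|\mu_j(w)|\le Cjr^{-j}p^{-c}$. A second application, in the variable $w$, gives with a smaller $c$

$$|\mu_j(1/4)|\le Cjr^{-j}p^{-c}. \tag{3.7}$$

This compares the spectral moments of $A_x=W^{1/8}(Y-xI)W^{1/8}$ with those of the corresponding matrix $\tilde A_x$. Both have norm at most one.

For odd $n$, let $h$ be the probability density on $[-1,1]$ proportional to $\{\sin(n\arcsin t)/t\}^4$. This version of Jackson's kernel is a polynomial. Its normalizing integral is at least $cn^3$, and $|\sin(n\arcsin t)|\le\min(1,n|t|)$, so $\int t^2h(t)\,dt\le C/n^2$. The polynomial $\bar h(y)=\int_{-1}^yh$ has degree at most $4n$ and is bounded by one on $[-1,1]$. Hence the absolute values of its coefficients sum to at most $C^n$.

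Let $t$ have density $h$, let $i$ be independent and uniform on $\{1,\ldots,p\}$, and put

$$\xi=\lambda_i(Y-tW^{-1/4}).$$

Define $\tilde\xi$ from $\tilde Y$ in the same way. The matrices $A_x-tI$ and $Y-tW^{-1/4}-xI$ are congruent. By Sylvester's law of inertia they have equally many positive eigenvalues, and so

$$P(\xi>x)=p^{-1}\operatorname{tr}\bar h(A_x).$$

Thus (3.7) gives

$$|P(\xi>x)-P(\tilde\xi>x)|\le(C/r)^{4n}p^{-c},\qquad|x|\le1/2.$$

Project $\xi$ and $\tilde\xi$ on $[-1/2,1/2]$ and couple them by quantiles. Their mean absolute difference, and hence their mean squared difference, is at most $(C/r)^{4n}p^{-c}$. By the Hoffman–Wielandt inequality and (3.4),

$$E\{\xi-\lambda_i(Y)\}^2\le Et^2\cdot p^{-1}\operatorname{tr}W^{-1/2}\le C/n^2.$$

The same holds for $\tilde Y$, and projection only decreases these errors.

The left side in the lemma is the squared $L^2$ Wasserstein distance between the two spectral distributions. By the triangle inequality it is at most $C/n^2+C(C/r)^{4n}p^{-c}$. Take the largest odd $n$ with $(C/r)^{4n}\le p^{c/2}$. If there is none, then $\log(1/r)\ge c\log p$ and the assertion is trivial. ∎

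THEOREM 3.1. *Let the eigenvalues be restricted to $[1/b,b]$, and let $p\ge p_0$. For all $k_1,k_2\ge1$,*

$$R_I\le C\rho(m),\qquad R\le\big\{\omega\sqrt\gamma+C\sqrt{\rho(k)}\big\}^2.$$

PROOF. Suppose first that (3.1) holds. On the event of Lemma 3.2 we have $\sup_{\mathcal R}|F_{\hat Y}-F_Y|\le4p^{-1/5}$, and off this event the loss is at most $4\omega^2$. By Lemma 3.3, the risk of (3.6) is at most $C\rho(m)$ in design I and at most $C\rho(k)$ in design II.

In general, discard observations so that $k_a\le p$. This leaves $\gamma$ unchanged and replaces $k,m$ by $\min(k,p),\min(m,p)$, which changes $\rho(k)$ and $\rho(m)$ by bounded factors. The constant estimator $(b+1/b)/2$ has loss at most $\omega^2$. This proves the first bound if $m<p^{0.999}$, and the second if $k<p^{0.999}$. If $m\ge p^{0.999}$, then (3.1) holds, so the first bound is proved in all cases.

Suppose now that $k\ge p^{0.999}$. Put

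$$q=\min\{p,\lfloor N(1-\log^{-2}p)\rfloor\},\qquad j=p-q\le\gamma p+3p/\log^2p.$$

The problem formed by the first $q$ coordinates satisfies (3.1) with $q$ in place of $p$, and $\log q\asymp\log p$. Its population eigenvalues $\zeta_1\ge\cdots\ge\zeta_q$ lie in $[1/b,b]$. Design II gives estimates with $E\sum(\hat\zeta_i-\zeta_i)^2\le Cp\rho(k)$.

Set $\zeta_i=\hat\zeta_i=b$ for $i\le0$, and $\zeta_i=\hat\zeta_i=1/b$ for $i>q$. Cauchy's interlacing theorem gives $\zeta_i\le\eta_i\le\zeta_{i-j}$. Hence

$$\sum_{i=1}^p\Big(\frac{\zeta_i+\zeta_{i-j}}2-\eta_i\Big)^2\le\frac\omega2\sum_{i=1}^p(\zeta_{i-j}-\zeta_i)=\omega^2j.$$

By Minkowski's inequality the estimator $(\hat\zeta_i+\hat\zeta_{i-j})/2$ attains the second bound. ∎

*Remark 3.1.* After regression on its predecessors, the $i$-th coordinate has only $N-i+1$ degrees of freedom. In design I the last coordinate limits the range $r$ of $z$. Design II avoids this by weighting the last coordinates lightly. Since $W^{-1/2}$ has bounded average, the weights cost only a constant factor in Lemma 3.3.

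## 4. Lower bounds for the risk

We use priors with matching moments, a method found in Lepski *et al.* (1999). Chebyshev pairs like the one below appear in Kong and Valiant (2017).

For odd $K\ge3$ and $j=0,1$, let $\pi_j$ be the law of $\cos\{\pi(2i+j)/K\}$, where $i$ is uniform on $\{1,\ldots,K\}$. The Chebyshev polynomials of degrees $1,\ldots,K-1$ have mean zero under both laws. So the two laws have mean zero, variance $1/2$, and equal moments of all orders below $K$.

Let $n=\lfloor p/2\rfloor$, and let $\psi:[-1,1]\to[1/b,b]$ satisfy $\psi(0)=1$ and $\psi'\ge c$. Consider two priors such that, under the $j$-th, the unordered eigenvalues are

$$\psi(x_1),\ldots,\psi(x_n),1,\ldots,1,\qquad x_1,\ldots,x_n\text{ independent with law }\pi_j. \tag{4.1}$$

LEMMA 4.1. *If the laws of a statistic under the two priors are within total variation distance $1/2$, then every estimator based on it has maximum risk at least $c/K^2$.*

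PROOF. The function $f(x)=(1-x^2)\cos(K\arccos x)$ is $(K+2)$-Lipschitz and vanishes at $0$ and $\pm1$. It equals $(-1)^j(1-x^2)$ on the support of $\pi_j$. Extend $f\circ\psi^{-1}$ by zero, and put $\bar f(\eta)=p^{-1}\sum f(\psi^{-1}(\eta_i))$. Then

$$|\bar f(\delta)-\bar f(\eta)|\le CK\sqrt{L(\delta,\eta)}.$$

Under prior $1$, $\bar f(\eta)\le0$. Under prior $0$, $\bar f(\eta)\ge1/5$ with probability at least $3/4$. The two error probabilities of the test $\bar f(\delta)>1/10$ sum to at least $1/2$. So under one of the priors, $|\bar f(\delta)-\bar f(\eta)|\ge1/10$ with probability at least $1/8$. ∎

Write $(x)_l=x(x+1)\cdots(x+l-1)$.

LEMMA 4.2. *Let $A$ be a random symmetric matrix of rank at most one with $\|A\|\le1$. Given $A$, observe $\nu$ independent $N(0,I+A)$ vectors. For two laws of $A$, let $e_l$ be the Euclidean norm of $E_0A^{\otimes l}-E_1A^{\otimes l}$. The total variation distance between the two laws of the observations satisfies*

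$$4\,\mathrm{TV}^2\le\sum_{l\ge1}\frac{(\nu/2)_l}{l!}e_l^2. \tag{4.2}$$

PROOF. First suppose $\|A\|\le t<1$. The likelihood ratios of $A$ and $\tilde A$ with respect to the standard normal law have inner product

$$|I-A\tilde A|^{-\nu/2}=(1-\operatorname{tr}A\tilde A)^{-\nu/2}=\sum_{l\ge0}\frac{(\nu/2)_l}{l!}\langle A^{\otimes l},\tilde A^{\otimes l}\rangle.$$

So the right side of (4.2) is the squared $L^2$ distance between the two mixed likelihood ratios, and it dominates their squared $L^1$ distance. In general, apply this to $tA$ and let $t\uparrow1$. Total variation distance is lower semicontinuous under weak convergence. ∎

THEOREM 4.1. *Let the eigenvalues be restricted to $[1/b,b]$, and let $k\le\Lambda p$ and $p\ge p_0$. Then*

$$R\ge\max\{\omega^2\gamma,\ c\rho(k)\}.$$

*The bound $c\rho(k)$ holds even if the covariance matrix of the larger sample is known.*

PROOF. For the first bound let $N<p$. Write an observation as $(y,\Gamma y+z)$, where $y\in\mathbb R^N$ and $z\in\mathbb R^{p-N}$ are independent and $\Gamma$ is common to the two samples. Let $y$ and $z$ have covariance matrices $I/b$ and $\sigma I$ in the first sample, and identity matrices in the second. The eigenvalue vectors for $\sigma=b$ and $\sigma=1/b$ do not depend on $\Gamma$, and the loss between them is $4\omega^2\gamma$.

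Give $\Gamma$ independent $N(0,t^2)$ entries. The $N\times N$ matrix $U$ whose columns are the $y$'s is almost surely nonsingular. Given $U$, the other rows of the data are independent normal vectors with covariance matrix $t^2U'U+\operatorname{diag}(\sigma I_{k_1},I_{k_2})$. As $t\to\infty$, the total variation distance between the two cases therefore tends to zero. The two losses of any action sum to at least $2\omega^2\gamma$, so $R\ge\omega^2\gamma$.

For the second bound we may assume $k\ge\sqrt p$, since adding observations cannot increase $R$ and $\rho(\lceil\sqrt p\rceil)\ge c$. Let the larger sample have covariance matrix $I$, and let the smaller one have covariance matrix

$$I\pm\theta\sum_{i\le n}x_iu_iu_i',$$

where $u_1,\ldots,u_n$ is a uniformly random orthonormal frame. Take the plus sign if the smaller sample is the first, and the minus sign otherwise. For a small constant $\theta\le(16\Lambda)^{-1/2}$ this gives (4.1), with $\psi(x)=1+\theta x$ or $\psi(x)=1/(1-\theta x)$. Let $K$ be the least odd integer exceeding $2+3\log p/\log(e+p/k)$.

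Change the laws of the $x_i$ from $\pi_0$ to $\pi_1$ one at a time. At step $i$, reveal $x_j$ and $u_j$ for $j\ne i$. The only informative part of the data is then the projection of the smaller sample on the orthogonal complement of the revealed vectors. This space has dimension $M=p-n+1\ge p/2$, and $u_i$ is uniform on its unit sphere.

Apply Lemma 4.2 with $A=\pm\theta x_iu_iu_i'$ and $\nu=k$. We have $e_l=0$ for $l<K$, and $e_l^2\le4\theta^{2l}(1/2)_l/(M/2)_l$ for all $l$. Hence

$$4\,\mathrm{TV}^2\le4\sum_{l\ge K}\theta^{2l}\prod_{j=0}^{l-1}\frac{k+2j}{M+2j}\le8(4\theta^2k/p)^K\le8(e+p/k)^{-K}\le8p^{-3}.$$

Here we bounded the first $K$ factors by $4k/p$ and the others by $2\Lambda$. The $n$ steps add up to a distance less than $1/2$, and Lemma 4.1 applies. ∎

Invariant estimators face a further obstacle. They see the data only through a subspace of dimension $N-p$.

THEOREM 4.2. *Under the conditions of Theorem 4.1, $R_I\ge c\rho(m)$. If $N\le p$, then $R_I=\omega^2$.*

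PROOF. Let $X=(X_1,X_2)$. Two $p\times N$ matrices with the same kernel differ by a nonsingular left factor, so an invariant estimator is a function of $\ker X$. If $N\le p$, it is almost surely constant. The best constant has maximum risk $\omega^2$.

Let $N>p$. If $m<p^{0.999}$, add $\lceil p^{0.999}\rceil$ observations to each sample; this keeps $\rho(m)\ge c$ and $k\le\Lambda p$. So we may assume $m\ge p^{0.999}$. If $m=k$, or if $m\ge\varepsilon_0p$ for a small constant $\varepsilon_0$, the result follows from Theorem 4.1. There remains the case

$$m=N-p<k,\qquad p^{-0.001}\le\varepsilon:=m/p\le\varepsilon_0,$$

in which $k_1,k_2\le p$. Put

$$l_0=\lceil6\log p/\log(1/\varepsilon)\rceil,\qquad K=2l_0+1,\qquad\alpha=k_1/N.$$

Take $\Sigma_2=I$, and let $\Sigma_1$ be diagonal with the entries (4.1), where

$$\psi(x)=1+\frac{\theta x}{1-\alpha\theta x}$$

and $\theta\le1/2$ is a small constant. Let $\Pi$ be the projection of $\mathbb R^N$ on its first $k_1$ coordinates. The rows of $X$ are independent. For $i\le n$ the covariance matrix of row $i$, given $x_i$, is proportional to $I+\theta x_i(\Pi-\alpha I)$. The other rows are standard normal.

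Again change the laws of the $x_i$ one at a time. By Lemma 4.1 it suffices to show that each step moves the law of $\ker X$ by $o(1/p)$ in total variation.

*Reduction to $m$ observations.* At step $i$, reveal the first $n$ rows other than row $i$. Let $\mathcal E$ be their orthogonal complement. Its dimension $M=N-n+1$ lies in $[p/2,p]$. Let $\Delta$ be the compression of $\Pi-\alpha I$ to $\mathcal E$. The projection of row $i$ on $\mathcal E$ is proportional to

$$y\sim N(0,\Gamma),\qquad\Gamma=I+\theta x_i\Delta.$$

Put $u=y/|y|$. Since the last $p-n$ rows are standard normal, $\ker X$ is a uniformly distributed $m$-dimensional subspace of $\mathcal E\cap u^\perp$. It is thus distributed as the span of $m$ independent $N(0,I-uu')$ vectors in $\mathcal E$. We may therefore use Lemma 4.2 with $A=-uu'$ and $\nu=m$.

*The trace of $\Delta$.* Form $T,\hat T,s_0,\hat s$ from the $n-1$ revealed rows. Condition (3.1) holds with $n-1$ in place of $p$. Direct calculation gives

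$$\operatorname{tr}\Delta=(n-1)\alpha-\hat T(1),\qquad T(1)-(n-1)\alpha=\theta\alpha(1-\alpha)\sum_{j\ne i}x_j.$$

By Hoeffding's inequality the last expression is at most $p^{3/4}$ in absolute value, except with probability $2e^{-\sqrt p}$. Then (3.2) gives $|\log s_0|\le Cp^{3/4}/k$. Lemma 3.1 and (3.2) now show that, outside an event of probability $Ce^{-c\sqrt p}$,

$$|\operatorname{tr}\Delta|\le Cp^{24/25}\le M\sqrt\varepsilon. \tag{4.3}$$

Fix revealed rows satisfying (4.3). We bound the series (4.2) in two parts.

*The terms $l\ge l_0$.* Let $\tilde u$ be an independent copy of $u$, under either law of $x_i$. Put $t=\langle u,\tilde u\rangle^2$ and $\sigma=t/(1-t)$. Write $y=\Gamma^{1/2}z$, and note that $I/2\le\Gamma\le3I/2$. Given $\tilde u$ and $x_i$, the variable $\langle y,\tilde u\rangle^2$ is at most $3/2$ times the squared component of $z$ along $\Gamma^{1/2}\tilde u$. The squared distance from $y$ to the line through $\tilde u$ is at least half the squared distance from $z$ to a plane containing $\Gamma^{1/2}\tilde u$ and $\Gamma^{-1/2}\tilde u$. So $\sigma$ is stochastically smaller than $3\chi_1^2/\chi_{M-2}^2$, with independent numerator and denominator.

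Using $1+3x\le(1+x)^3$, we obtain for $1\le j\le2l_0$ and small $\varepsilon_0$

$$E\sigma^j(1+\sigma)^{m/2}\le3^j\,\frac{\mathrm B(j+\frac12,\ \frac M2-1-j-\frac{3m}2)}{\mathrm B(\frac12,\ \frac M2-1)}\le(Cj/p)^j, \tag{4.4}$$

where $\mathrm B$ is the beta function. Also $(m/2)_l/l!\le(em/l)^l$ for $l\le l_0$, and

$$\sum_{l\ge l_0}\frac{(m/2)_l}{l!}t^l\le\frac{(m/2)_{l_0}}{l_0!}t^{l_0}(1-t)^{-m/2-l_0}=\frac{(m/2)_{l_0}}{l_0!}\sigma^{l_0}(1+\sigma)^{m/2}.$$

Since $e_l^2\le2E_0t^l+2E_1t^l$, these terms contribute at most $(C\varepsilon)^{l_0}$ to (4.2).

*The terms $l<l_0$.* Put $\xi=|y|^2/M$. Let $q_l$ be the Taylor polynomial of $\xi^{-l}$ at $\xi=1$, of degree $l_0-1$, and put $r_l=1-\xi^lq_l(\xi)$. Then

$$u^{\otimes2l}=M^{-l}q_l(\xi)y^{\otimes2l}+r_lu^{\otimes2l}.$$

Normal moments of order $2j$ are polynomials of degree $j$ in the covariance matrix. So, given $x_i$, the mean of the first term is a polynomial in $x_i$ of degree less than $K$. It contributes nothing to $e_l$.

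As a polynomial in $\xi-1$, the remainder $r_l$ contains only powers between $l_0$ and $2l_0$, with coefficients bounded by $C^{l_0}$. By (4.3) and Bernstein's inequality for weighted sums of chi-square variables,

$$(E|\xi-1|^j)^{1/j}\le\sqrt\varepsilon+C\sqrt{j/M}+Cj/M\le C\sqrt\varepsilon,\qquad j\le4l_0.$$

Hence $Er_l^2\le(C\varepsilon)^{l_0}$. Under either law, the Cauchy–Schwarz inequality and (4.4) show that the squared norm of $E(r_lu^{\otimes2l})$ is

$$E(r_l\tilde r_lt^l)\le Er_l^2\,(Et^{2l})^{1/2}\le(C\varepsilon)^{l_0}(Cl/p)^l,$$

where $(\tilde r_l,\tilde u)$ is an independent copy of $(r_l,u)$. Multiplying by $(m/2)_l/l!$ and summing over $l<l_0$ again gives at most $(C\varepsilon)^{l_0}$.

For small $\varepsilon_0$, the whole series (4.2) is therefore at most $\varepsilon^{l_0/2}\le p^{-3}$. Each step moves the law of $\ker X$ by at most $p^{-3/2}+Ce^{-c\sqrt p}$. Lemma 4.1 gives $R_I\ge c/K^2\ge c\rho(m)$. ∎

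## 5. Comparison of the risks

Theorems 3.1, 4.1 and 4.2 together give the main result.

THEOREM 5.1. *Let the eigenvalues of $\Sigma_1\Sigma_2^{-1}$ be restricted to $[1/b,b]$, and let $k\le\Lambda p$ and $p\ge p_0(b,\Lambda)$. Under the loss (1.1),*

$$c\{\gamma+\rho(k)\}\le R\le C\{\gamma+\rho(k)\},\qquad c\rho(m)\le R_I\le C\rho(m).$$

*Along any sequence of such problems with $p\to\infty$ and $b,\Lambda$ fixed:*

(1) *$R\to0$ if and only if $\liminf N/p\ge1$ and $\log k/\log p\to1$;*

(2) *$R_I\to0$ if and only if $N>p$ eventually and $\log m/\log p\to1$;*

(3) *if $\log k/\log p\to1$, then $R=\omega^2(1-N/p)_++o(1)$.*

Table 1 lists some cases.

Table 1. Minimax risks when $k_1$ and $k_2$ are both of order $p$.

| Total sample size | All estimators, $R$ | Invariant estimators, $R_I$ |
|---|---|---|
| $N/p\to\alpha<1$ | $\to\omega^2(1-\alpha)$ | $=\omega^2$ |
| $N=p$ | $\asymp(\log p)^{-2}$ | $=\omega^2$ |
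| $N-p\asymp p^\beta$, $0\le\beta<1$ | $\asymp(\log p)^{-2}$ | $\asymp1$ |
| $N-p\asymp p/\log p$ | $\asymp(\log p)^{-2}$ | $\asymp(\log\log p/\log p)^2$ |
| $N-p\asymp p$ | $\asymp(\log p)^{-2}$ | $\asymp(\log p)^{-2}$ |

*Remark 5.1.* If either sample size is at least $p$, as in Dey (1988), then $m=k$. Under the conditions of Theorem 5.1 the sample roots then suffice to attain the minimax rate. When both sample sizes are of order $p$ and $N>p$, the ratio $R_I/R$ is of order $\log^2\{e+p/(N-p)\}$. It is bounded only if $N-p$ is of order $p$.

*Remark 5.2.* Apart from the constant $\omega^2$, we have obtained only orders of magnitude, and the case $k/p\to\infty$ is not settled here. The estimator (3.6) is designed to attain the rates. We make no claim about its computational cost or its behavior for moderate $p$.
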